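\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\mathbb{E}}

\title{Manipulating Random Tournaments in Reseeded Cup Competitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Some cup competitions are reseeded by rank after every round. We ask how this changes the number of games that must be thrown to make a given team the champion. Suppose that there are $m=2^n$ teams, that the fair results form a uniformly random tournament known to the manipulators, and that any game may be thrown. A fixed cup typically needs about $\frac12\log_2 m$ thrown games. We show that with reseeding, as $m$ grows, four suffice for almost every team, and three do not. The top seed needs $\log_2\log_2 m$, up to an error bounded in probability, and we give the corresponding formula for every rank. Up to constant factors, the formula holds whenever results are independent and have probabilities bounded away from 0 and 1. Finally, in all these models, a coalition of $O(\log m)$ teams chosen in advance can with high probability make almost any first round winner the champion.
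\end{abstract}

\section{Introduction}

Bartholdi, Tovey and Trick \cite{btt} suggested that a manipulable voting rule may still be safe if its manipulations are hard to compute. Walsh \cite{walsh}, among others, has argued that such a defence should be tested on typical instances as well as on the worst case. The same issue arises in sport, where teams manipulate by throwing games. Russell and Walsh \cite{rw} showed that the minimal number of games to throw in a fixed cup can be computed in polynomial time. Their method breaks down if the cup is reseeded by rank after each round, and for this format they gave a polynomial algorithm only for coalitions of bounded size. Reseeding thus looks like a protection against manipulation.

We ask a different question about the same competitions: does reseeding raise or lower the \emph{number} of games that have to be thrown? On random tournaments it lowers it drastically. A single thrown game can change all the pairings of the next round. This is what defeats dynamic programming, but it also lets the manipulators choose among a great many sequences of opponents for their preferred team.

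Our main result concerns a uniformly random tournament on $m=2^n$ teams in which any game may be thrown. If a team is $d$th from the nearer end of the ranking, then the minimal number of thrown games that makes it the champion is
\[
\log_2\frac{\log_2 m}{\log_2 (2d)}
\]
up to an error that is bounded in probability. For all but a vanishing fraction of the teams, the number is at most four with high probability, and four cannot be replaced by three. In a fixed cup it is about $\frac12\log_2 m$. The formula remains true up to constant factors and a bounded additive error if the results are independent and each has probability at least some constant $p>0$. For example, the better ranked team might win nine times in ten. In these models we also find a coalition of $O(\log m)$ teams, chosen by rank alone, which with high probability can make almost any first round winner the champion. A fixed cup would require $\Omega(m)$ teams.

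Hwang \cite{hwang} studied reseeding as a way of favouring the stronger teams. Work on thrown games in cups since \cite{rw} has concentrated on fixed brackets. Mattei et al.~\cite{mgkm} and Chaudhary, Molter and Zehavi \cite{cmz} study its complexity when results are uncertain. Vassilevska Williams \cite{vw}, Kim, Suksompong and Vassilevska Williams \cite{ksv}, and Manurangsi and Suksompong \cite{ms} show that in a random tournament every team is likely to win under some bracket. Our random model is a case of those in \cite{ksv,ms}, which also let $p$ tend to zero. However, these papers give the manipulator control of the whole bracket, and Kim and Vassilevska Williams \cite{kv} combine such control with bribery. We give the manipulators no control over the ranking or the pairing rule. The quantity that we study is, for a losing team, what Brill, Schmidt-Kraepelin and Suksompong \cite{bss} call the margin of victory, up to sign. For reseeded cups we know of no earlier estimate of it beyond the trivial upper bound of one game per round.

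Our proofs use the list of opponents that a team would meet if it won all its games, which Ding and Weinberg \cite{dw} call its gauntlet. The main new step is to show that suitably spaced manipulations of the first round give almost disjoint gauntlets, although the tournament is the same. The upper bounds then follow by the second moment method. The lower bounds come from limiting the speed at which the effect of a thrown game spreads.

\section{Background}

There are $m=2^n$ teams, named $1,\dots,m$ from the best ranked to the worst. Logarithms have base 2 unless another base is shown. The \emph{depth} of team $x$ is $\min(x,m+1-x)$. A \emph{tournament} $T$ specifies, for each pair of teams, which one \emph{beats} the other in a fair game. A game is \emph{thrown} if its fair winner loses on purpose. As in \cite{rw}, the manipulators know $T$. They \emph{crown} a team if they make it the champion.

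A cup has $n$ rounds, and the losers of each round are eliminated. In a \emph{fixed cup}, the games follow a perfect binary tree whose leaves are assigned to the teams in advance. In a \emph{reseeded cup}, game $(r,i)$ is played in round $r$ between the $i$th best and the $i$th worst of the remaining teams. We call these two \emph{sides} the \emph{favourite} and the \emph{underdog}, and we call $i$ the \emph{index} of the game. In the first round, the index of a team's game is its depth.

Fix a constant $0<p\le\frac12$. A tournament is \emph{$p$-random} if the results of different pairs are independent and each team beats each other team with probability in $[p,1-p]$. These probabilities may depend on the two ranks in any way. For $p=\frac12$ we get the \emph{uniformly random} tournament. We define $\alpha\in(0,1]$ by
\[
p^{\alpha}=1-p,
\]
so that $\alpha=1$ in the uniform case. Implicit constants depend only on $p$ and on other parameters that are declared fixed. An event holds \emph{with high probability} if its probability tends to 1 as $m\to\infty$, uniformly over the distributions and teams concerned.

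\section{Manipulating the Tournament}

Throughout, $w$ is the team to be crowned and $d$ is its depth.

\subsection{Fixed Cups}

We start with an elementary result that serves as the point of comparison.

\begin{proposition}\label{fixed}
In a fixed cup on a $p$-random tournament, the minimal number of thrown games that crowns $w$ stochastically dominates the binomial distribution $\mathrm{Bin}(n,p)$. In the uniform case its distribution is $\mathrm{Bin}(n,\frac12)$. On any tournament, a coalition of $c\ge1$ teams can crown at most $3\sqrt{cm}$ different teams.
\end{proposition}

\begin{proof}
There are $n$ subtrees hanging off the path from $w$ to the root. If the fair winner of one of them beats $w$, a game must be thrown either inside this subtree or between its winner and $w$. One thrown game for each such subtree also suffices. The fair winners do not depend on the results of $w$, and the first two claims follow.

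The champion wins one of the $m/2^j$ subtrees of height $j$. At most $c$ of these contain a member of the coalition, and each of the others has only one possible winner. So there are at most $c2^j+m/2^j$ possible champions. Take $2^j$ within a factor $\sqrt2$ of $\sqrt{m/c}$.\qed
\end{proof}

\subsection{Reseeded Cups}

From now on the cup is reseeded. A \emph{plan} is a set $F$ of labels $(r,i)$. In the \emph{play} of $F$, exactly the games with these labels are thrown. We identify first round games with their indices. We write $\mu(w)$ for the minimal size of a plan that crowns $w$.

\begin{example}
Let $m=16$ and suppose that the odd teams win the fair first round. The second round games are then 1--15, 3--13, 5--11 and 7--9. If team 1 throws its game to team 16, they become 3--16, 5--15, 7--13 and 9--11. No game is the same as before.
\end{example}

The \emph{gauntlet play} of $F$ is defined like the play of $F$, except that $w$ wins all its games regardless of $T$ and $F$. Let $o_r(F)$ be the opponent of $w$ in round $r$ of this play. These opponents do not depend on the results of $w$ in $T$. We can turn a gauntlet play into a real one by having each opponent that beats $w$ throw its game. Hence
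\begin{equation}\label{direct}
\mu(w)\le |F|+\bigl|\{r: o_r(F)\text{ beats }w\}\bigr|.
\end{equation}

Two teams meet at most once in a play. So for a fixed plan, given the earlier rounds, the games of a round are independent and each side wins with probability at least $p$. In a gauntlet play this is true of all games except that of $w$. We use two standard facts.

\begin{description}
\item[(A)] Fix $0<q<p$. Any $x$ games of a round, selected using only the earlier rounds, include at least $qx$ wins for each side, except with probability $O(e^{-\Omega(x)})$. We take $q=p/2$ unless we say otherwise.
\item[(B)] If $\xi_1,\dots,\xi_M$ are independent 0/1 variables with means in $[p,1-p]$, and $a_1,\dots,a_M\in\{1,2\}$, then $\sum a_t\xi_t$ takes any given value with probability $O(M^{-1/2})$.
\end{description}

Fact (A) is Hoeffding's inequality. For (B), condition on the variables with the less frequent coefficient and apply Fourier inversion, using $|\E e^{\mathrm{i}\theta\xi_t}|\le e^{-p\theta^2/\pi^2}$ for $|\theta|\le\pi$.

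In a given round, let $u(t)$ and $v(t)=t-u(t)$ be the numbers of favourites and underdogs that win among games $1,\dots,t$. We say that game $t$ is \emph{closing} if $\min(u,v)$ increases at $t$, that is, if it is won by the side that is strictly behind.

\begin{lemma}\label{pairing}
In any round the following hold.
\begin{enumerate}
\item[(a)] Let teams $x$ and $y$ play in games $a\ne b$. There is a number $\kappa(x,y)$, determined before the round is played, such that if both win then they meet in the next round exactly when $u(a-1)+u(b-1)=\kappa(x,y)$.
\item[(b)] If game $t$ is closing and $k=\min(u(t),v(t))$, then game $k$ of the next round is between the winner of game $t$ and the winner of a game $a$ with $k\le a<t$. We say that $t$ \emph{closes} this game.
\item[(c)] An interval of games with at least $j$ wins for each side contains at least $j$ closing games.
\end{enumerate}
\end{lemma}

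\begin{proof}
Let $x$ be ranked above $y$. They meet exactly when there are as many winners above $x$ as below $y$. A game of index less than $a$ has its favourite above $x$ and its underdog below. A game of index greater than $a$ has both teams above $x$ or both below. So the number of winners above $x$ is $u(a-1)$ plus a constant. Likewise, the number below $y$ is $b-1-u(b-1)$ plus a constant. This proves (a). For (b), the $k$th winning favourite and the $k$th winning underdog, in order of index, are the $k$th best and the $k$th worst winners. For (c), $\min(u,v)$ grows by at least $j$ over the interval.\qed
\end{proof}

The next lemma will keep $w$ apart from teams of small depth.

\begin{lemma}\label{depth}
Let $z\ge1$ and let $R$ be a positive integer. In the gauntlet play of any fixed plan the following hold.
\begin{enumerate}
\item[(a)] The index of a team's game never exceeds its depth.
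\item[(b)] The expected number of teams other than $w$ that have depth at most $z$ and survive $R$ rounds is at most $2z(1-p)^R$.
\item[(c)] Fix $0<q<p$. Except with probability $O(e^{-\Omega(z)})$, no team of depth greater than $q^{-R}z$ plays a game of index at most $z$ in the first $R$ rounds.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because the numbers of teams above and below a given team never increase. Part (b) holds because a team other than $w$ wins each game with conditional probability at most $1-p$.

For (c), let $A=\lfloor q^{-R}z\rfloor\ge q^{1-R}z$. We may assume that $A<m/2$. Consider the $A$ best teams and the $A$ worst teams, and let $A_r$ be the smaller of the numbers left in these two groups at the start of round $r$. The first $A_r$ games of that round have favourites from the first group and underdogs from the second. By (A), $A_{r+1}\ge qA_r$ except with probability $O(e^{-\Omega(A_r)})$. Summing over the rounds, we have $A_r\ge q^{r-R}z\ge z$ for all $r\le R$, except with probability $O(e^{-\Omega(z)})$. A team in neither group plays a game of index greater than $A_r$.\qed
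\end{proof}

\subsection{Comparing Two Manipulations}

We now show that two plans which differ at an isolated first round game give $w$ almost entirely different opponents. We must make exceptions for the first two rounds and for opponents of small depth. The difficulty is that both plays use the same tournament, so a pair that meets in both has the same fair result in both. Define
\[
g(h)=2^{\lceil h^{3/4}\rceil}.
\]

\begin{lemma}\label{two}
Let $h$ be an integer that is sufficiently large in terms of $p$, and let $g=g(h)$. Let $F$ and $F'$ be sets of first round games that do not contain the game of $w$. Suppose that $2g\le i\le D-g$ and that the symmetric difference $F\triangle F'$ meets the interval $[pi/4,\,i+g]$ exactly in $i$. Let $X$ be the number of teams of depth greater than $gD$ in
\[
\{o_r(F):r\le h\}\cap\{o_r(F'):r\ge3\}.
\]
Then $\E\exp(h^{1/5}X)\le1+1/h$.
\end{lemma}

\begin{proof}
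All plays in this proof are gauntlet plays. We may assume that $gD<m/2$, since otherwise $X=0$. Put
\[
\ell=\log g,\qquad r_0=\left\lfloor\frac{\ell}{4\log(16/p)}\right\rfloor .
\]
Then $(16/p)^{r_0}\le g^{1/4}$, $r_0<n$ and $h=g^{o(1)}$.

Let $B$ be the graph of pairs that meet in the first $h$ rounds under $F$. Its maximum degree is at most $h$. Let $Q$ be the set of $B$-neighbours of $w$ that have depth greater than $gD$. A game under $F'$ is \emph{fresh} if it does not involve $w$ and its pair is not in $B$. Let $M_r$ be the number of fresh games of index at most $D$ in round $r$.

We reveal the first $h$ rounds under $F$, and then the play of $F'$ round by round. At the start of a round under $F'$, the results of its fresh games have not been looked at. They are therefore independent and have their original distributions. The results of all its other games are already determined.

\medskip\noindent\emph{Step 1: $M_2\ge p^2g/8$, except with probability $e^{-\Omega(g)}$.}
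Let $u$ and $u'$ be the first round counts under $F$ and $F'$, and put $\Delta=u'-u$. The function $\Delta$ changes by $\pm1$ at each element of $F\triangle F'$ and nowhere else. Writing $\Delta_0=\Delta(i-1)$ and $\Delta_1=\Delta(i)=\Delta_0\pm1$, we have
\[
\Delta(a-1)=\Delta_0\quad(pi/4<a\le i),\qquad
\Delta(a-1)=\Delta_1\quad(i<a\le i+g).
\]
By (A), we may assume that under $F'$ each side wins at least a fraction $p/2$ of the games in each of $[1,i-g]$, $(i-g,i]$ and $(i,i+g]$. Let $J=(i-g,i]$ if $\Delta_0\ne0$, and let $J=(i,i+g]$ otherwise.

By Lemma~\ref{pairing}(c), $J$ contains at least $pg/2$ games that are closing under $F'$. Let $t$ be one of them. By Lemma~\ref{pairing}(b), its winner next meets the winner of a game $a<t$ with $a>p(i-g)/2\ge pi/4$. The sum $\Delta(a-1)+\Delta(t-1)$ equals $2\Delta_0$ if $\Delta_0\neq0$, and equals $\Delta_1$ or $2\Delta_1$ if $\Delta_0=0$. In either case it is nonzero. By Lemma~\ref{pairing}(a), the two teams do not meet in round 2 under $F$. They do not meet in round 1 either.

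We have found at least $pg/2$ second round games under $F'$, of index at most $D$, whose pairs do not meet in the first two rounds under $F$. Discard the game of $w$ and mark the favourite of each of the others. The marks depend only on the first round. If a marked team is eliminated within two rounds under $F$, its second round game under $F'$ is fresh.

Under $F$, each marked team either loses in round 1 or plays in round 2. A second round game contains at most two marked teams. Each game that contains one eliminates a marked team with probability at least $p$, independently of the others. Hoeffding's inequality now gives the claim.

\medskip\noindent\emph{Step 2: if $2\le r<r_0$ and $M_r\ge\sqrt g$, then $M_{r+1}\ge pM_r/16$, except with conditional probability $e^{-\Omega(g^{1/4})}$.}
Let $L=2\lceil g^{1/4}\rceil$. Split the $M_r$ fresh games, in order of index, into $\lfloor M_r/L\rfloor$ blocks of size $L$ and a remainder. Reveal the results in this order. Condition on everything before some block, and let $t$ be a game in the second half of that block.

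Call $t$ \emph{obstructed} if $2u(t-1)=t-1$, or if $u(a-1)+u(t-1)=\kappa(x,y)$ for some team $x$ in game $t$ and some $B$-neighbour $y$ of $x$ in a game $a<t$. Here $u$ refers to round $r$ under $F'$. These are at most $2h+1$ equations in the results before $t$. Each involves at least $L/2$ results of the block, with coefficients 1 or 2. By (B), $t$ is obstructed with probability $O(h/\sqrt L)\le\frac12$.

If $t$ is not obstructed, then one side is strictly behind, and this side wins with probability at least $p$. In that case $t$ closes a game whose pair is not in $B$, by Lemma~\ref{pairing}(a) and (b). Each block therefore closes between $0$ and $L$ such games, with conditional expectation at least $pL/4$. By Azuma's inequality, the blocks close at least $p(M_r-L)/8$ such games in total, except with probability $e^{-\Omega(M_r/L)}$. These games have index at most $D$, and at most one involves $w$. This proves the claim.

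\medskip\noindent\emph{Step 3: bounding $X$.}
Call round $r$ under $F'$ \emph{good} if $M_r\ge\sqrt g$ and no team of $Q$ plays a game of index at most $D$ in it. This is known at the start of the round. Let $G$ be the event that rounds $2,\dots,r_0$ are all good. We have $(p^2g/8)(p/16)^{r_0}\ge\sqrt g$ and $(2/p)^{r_0}D\le gD$. So Steps 1 and 2 and Lemma~\ref{depth}(c) show that $G$ fails with probability at most $e^{-\Omega(g^{1/4})}$.

Call a round under $F'$ \emph{repeating} if a team of $Q$ meets one of its $B$-neighbours in it. Suppose that round $r-1$ is good. By Lemma~\ref{pairing}(a), round $r$ can be repeating only if one of at most $h^2$ equations holds. Each involves all $M_{r-1}$ fresh games of index at most $D$, with coefficients 1 or 2. By (B), this has conditional probability $O(h^2g^{-1/4})$. Let $Z$ count the $r\in[3,r_0]$ for which round $r-1$ is good and round $r$ is repeating. For each integer $j\ge1$, a union bound over sets of $j$ rounds gives
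\[
\Pr(Z\ge j)\le\bigl(O(r_0h^2g^{-1/4})\bigr)^j\le 2^{-\ell j/5}.
\]

Let $S$ be the number of teams of $Q$ that survive $r_0$ rounds under $F'$. Recall that $w$ is a $B$-neighbour of every team of $Q$. Hence, in a round that is not repeating, all remaining teams of $Q$ play fresh games. Any $j$ of them then all win with conditional probability at most $(1-p)^j$. If $G$ holds and $Z\le r_0/3$, at least $r_0/2$ of the rounds $3,\dots,r_0$ are not repeating. Thus
\[
\Pr(S\ge j,\ G,\ Z\le r_0/3)\le h^j(1-p)^{jr_0/2}\le2^{-\Omega(\ell j)}.
\]

A team counted by $X$ either meets $w$ under $F'$ in one of the rounds $3,\dots,r_0$, which is then repeating, or survives $r_0$ rounds. So $X\le Z+S$ on $G$. Since $\sqrt h\le r_0/3$, the three estimates give $\Pr(X\ge t)\le2^{-\Omega(\ell t)}$ for $1\le t\le\sqrt h$. Finally $X\le h$, and so
\begin{align*}
\E\exp(h^{1/5}X)&\le1+e^{h^{7/10}}\Pr(X\ge1)+e^{h^{6/5}}\Pr(X\ge\sqrt h)\\
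&\le1+e^{h^{7/10}-\Omega(h^{3/4})}+e^{h^{6/5}-\Omega(h^{5/4})}.
\end{align*}
This is at most $1+1/h$ for large $h$.\qed
\end{proof}

\section{Minimizing Manipulations}

In this section any game may be thrown, and we estimate $\mu(w)$.

\subsection{An Upper Bound on the Number of Manipulations}

We divide the rounds into stages and spend one thrown game on each stage. All these games are thrown in the first round. To carry $w$ through a stage of $L$ rounds, we need somewhat more than $p^{-L}$ games to choose from.

\begin{definition}
A \emph{schedule} is a sequence of integers $2\le R_0<R_1<\dots<R_k$ with $R_{k-1}<n\le R_k$. For $1\le s\le k$, \emph{stage} $s$ consists of the rounds $r$ with $R_{s-1}<r\le R_s$. We put
\[
L_s=R_s-R_{s-1},\qquad z_s=g(R_s)^4p^{-L_s},\qquad \sigma=\sum_{s=1}^kR_s^{-1/5}.
\]
For a plan $F$, $G_F$ is the event that $o_r(F)$ has depth greater than $z_s$ for every $s$ and every round $r$ of stage $s$.
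\end{definition}

\begin{lemma}\label{schedule}
Take a schedule for which $\sigma$ is sufficiently small in terms of $p$. Suppose that $\Pr(G_F)\ge1-\theta$ for every set $F$ of first round games. Then $\mu(w)\le R_0+k$ with probability at least $1-2\sigma-2\theta$.
\end{lemma}

\begin{proof}
We may assume that $\theta<1$, and hence that $z_s<m/2$ for all $s$. Write $g_s=g(R_s)$. Since $s\le\sigma R_s^{1/5}$, every $R_s$ with $s\ge1$ is large, and $\log g_s>2s\log(16/p)$. We can therefore choose, one at a time, numbers
\[
D_s\in[\,g_s^2p^{-L_s},\ g_s^3p^{-L_s}\,]
\]
such that any two differ by a factor of at least $16/p$. Let $I_s$ consist of the multiples of $2g_s$ in $[D_s/4,D_s/2]$, other than $d$. Then
\[
|I_s|\ge D_s/(8g_s)-2\ge R_s\,p^{-L_s}.
\]
Let $\mathcal F$ be the family of plans made up of one first round game from each $I_s$.

Suppose that $F,F'\in\mathcal F$ choose different games from $I_s$, and let $i$ be the smaller one. The larger is at least $i+2g_s$. Every element of another set $I_{s'}$ is either at most $pD_s/32<pi/4$, or greater than $D_s$. So Lemma~\ref{two} applies with $h=R_s$ and $D=D_s$. Let $X_s$ be the variable that it bounds.

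We can couple $T$ with a random set $P$ of teams that $w$ beats, so that each team other than $w$ belongs to $P$ with probability exactly $p$, independently of the other teams and of all results not involving $w$. Put $\mathcal O(F)=\{o_r(F):r>R_0\}$ and
\[
Y=\frac1{|\mathcal F|}\sum_{F\in\mathcal F}p^{-(n-R_0)}\,\mathbf 1[G_F]\,\mathbf 1[\mathcal O(F)\subseteq P].
\]
If $Y>0$, then $\mu(w)\le R_0+k$ by (\ref{direct}). Averaging over $P$ gives $\E Y\ge1-\theta$ and
\begin{equation}\label{second}
\E Y^2=\frac1{|\mathcal F|^2}\sum_{F,F'}\E\Bigl(\mathbf 1[G_F\cap G_{F'}]\;p^{-|\mathcal O(F)\cap \mathcal O(F')|}\Bigr).
\end{equation}

Fix $F$ and $F'$, and let $A$ be the set of $s$ for which they choose the same game from $I_s$. Classify the common opponents by the stage in which they meet $w$ under $F$. Since $z_s\ge g_sD_s$ and $R_0\ge2$, on $G_F$ we have
\[
|\mathcal O(F)\cap \mathcal O(F')|\le\sum_{s\in A}L_s+\sum_{s\notin A}X_s.
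\]
The weights $\lambda_s=R_s^{-1/5}\ln(1/p)$ sum to at most 1. By convexity and Lemma~\ref{two},
\[
\E\,p^{-\sum_{s\notin A}X_s}\le1+\sum_{s\notin A}\lambda_s\bigl(\E\exp(R_s^{1/5}X_s)-1\bigr)\le1+\sigma.
\]
For uniformly chosen $F$ and $F'$, the events $s\in A$ are independent and have probabilities $1/|I_s|$. Hence
\[
\E Y^2\le(1+\sigma)\prod_{s=1}^k\Bigl(1+\frac{p^{-L_s}}{|I_s|}\Bigr)\le(1+\sigma)\prod_{s=1}^k\Bigl(1+\frac1{R_s}\Bigr)\le e^{2\sigma}.
\]
By the Cauchy--Schwarz inequality, $\Pr(Y>0)\ge(1-\theta)^2e^{-2\sigma}\ge1-2\sigma-2\theta$.\qed
\end{proof}

\begin{theorem}\label{upper}
Fix $p$ and $\varepsilon>0$. There is a constant $K$ such that, in a reseeded cup on a $p$-random tournament, any given team $w$ of depth $d$ satisfies
\[
\mu(w)\le\log_{1+\alpha}\frac{\log m}{\log(2d)}+K
\]
with probability at least $1-\varepsilon$. With the same probability, a polynomial time algorithm finds a plan within this bound. If $d\ge m^\delta$ for a fixed $\delta>0$, then $\mu(w)=O(1)$ with high probability.
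\end{theorem}

\begin{proof}
Let $\varphi(R)=R+\lfloor\alpha R-R^{4/5}\rfloor$, and let $R^*$ be a large integer constant. For $R\ge R^*$,
\[
2R\ge\varphi(R)\ge(1+\alpha)R\,(1-2R^{-1/5})\ge(1+\alpha/2)R.
\]
The iterates of $\varphi$ thus grow geometrically, and the product of the factors $1-2R^{-1/5}$ along them is at least $\frac12$. So the $j$th iterate of $R$ is at least $(1+\alpha)^jR/2$.

Consider a stage with $R_{s-1}=R\ge R^*$ and $R_s=\varphi(R)$. By Lemma~\ref{depth}(b), the probability that $w$ meets a team of depth at most $z_s$ in this stage is at most
\[
2z_sp^{\alpha R}\le2g(2R)^4p^{R^{4/5}}\le1/R.
\]
Hence all the stages obtained by iterating $\varphi$ from $R$ together contribute $O(R^{-1/5})$ to $\sigma+\theta$.

Put $\beta=\log(2d)\in[1,n]$ and $R'=\lfloor\beta/(4\log(2/p))\rfloor$. Suppose first that $R'<R^*$, so that $\beta=O(1)$. If $n\le R^*$ we use $\mu(w)\le n$. Otherwise, take $R_0=R^*$ and iterate $\varphi$ until $n$ is reached or passed.

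Suppose next that $R'\ge R^*$. Take $R_0=2$ and $R_1=R'$, and iterate $\varphi$ from $R_1$. We have
\[
(2/p)^{R_1}z_1\le g(R_1)^4(2/p)^{2R_1}<\tfrac12(2/p)^{4R_1}\le d.
\]
By Lemma~\ref{depth}(c), the games of $w$ in stage 1 have index greater than $z_1$, except with probability $O(e^{-\Omega(z_1)})$. By Lemma~\ref{depth}(a), its opponents in these games then have depth greater than $z_1$.

In both cases $R_0+k\le\log_{1+\alpha}(n/\beta)+O(1)$. Also $\sigma+\theta=O(\max(R^*,R')^{-1/5})$, with an implicit constant that depends only on $p$. Lemma~\ref{schedule} gives the first claim once $R^*$ is large enough. If $d\ge m^\delta$, then $R'=\Omega(n)$, which gives the last claim.

Finally, $R_k\le2n$ and $\sum_s\log g_s=O(n^{3/4})$. So the family $\mathcal F$ in Lemma~\ref{schedule} has at most $p^{-R_k}\prod_sg_s^3=m^{O(1)}$ members. The algorithm computes the gauntlet play of each and minimizes the right side of (\ref{direct}).\qed
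\end{proof}

\subsection{A Lower Bound on the Number of Manipulations}

Only games of limited index are likely to affect the first $R$ rounds of $w$. For $1\le r\le R$, put
\[
W_r=dR^4\Bigl(\frac{R+1}{pR}\Bigr)^{R-r},\qquad \Lambda(R)=\{(r,i):r\le R,\ i\le W_r\}.
\]
The sets $\Lambda(R)$ increase with $R$, and
\[
|\Lambda(R)|\le2W_1\le\Gamma(R),\qquad\text{where }\Gamma(R)=3dR^4p^{-R}.
\]
If $\Gamma(R)\le m$, then $W_r\le m/2^r$, so every label in $\Lambda(R)$ is a game of the cup. The games of $w$ have index at most $d$, so those in the first $R$ rounds always lie in $\Lambda(R)$.

\begin{lemma}\label{local}
Let $R$ be sufficiently large in terms of $p$, with $\Gamma(R)\le m$, and let $F_0\subseteq\Lambda(R)$. With probability at least $1-2^{-R}$, all plans $F$ with $F\cap\Lambda(R)=F_0$ give the same teams and the same winner in every game of $\Lambda(R)$. This also holds for gauntlet plays.
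\end{lemma}

\begin{proof}
Consider the play of $F_0$ and a round $r<R$. Among the games of this round in $\Lambda(R)$, each side has at least $p(W_r-2)$ wins in conditional expectation. This exceeds $W_{r+1}$ by $\Omega(W_r/R)$. By Hoeffding's inequality, each side has at least $W_{r+1}$ wins, except with probability $e^{-\Omega(W_r/R^2)}\le e^{-\Omega(R^2)}$. So with probability at least $1-2^{-R}$ this happens for all $r<R$.

In that case, the games of $\Lambda(R)$ in round $r+1$ are all closed by games of $\Lambda(R)$ in round $r$. Their teams are then determined by the winners of those games, whatever happens in the rest of the round. Induction on $r$ shows that $F$ and $F_0$ agree throughout $\Lambda(R)$.\qed
\end{proof}

\begin{theorem}\label{lower}
Fix $p$ and $\varepsilon>0$. There is a constant $K$ such that, in a reseeded cup on a $p$-random tournament, any given team $w$ of depth $d$ satisfies
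\[
\mu(w)\ge\log_{1+1/\alpha}\frac{\log m}{\log(2d)}-K
\]
with probability at least $1-\varepsilon$.
\end{theorem}

\begin{proof}
Let $H_1$ be a large integer constant and define
\[
H_{s+1}=H_s+\left\lceil\frac{\log(2\Gamma(H_s))}{\log(1/(1-p))}\right\rceil .
\]
This choice ensures that
\begin{equation}\label{union}
(1-p)^{H_s}\prod_{t<s}\Gamma(H_t)\le2^{1-s}(1-p)^{H_1}.
\end{equation}
Let $k$ be the number of $s$ with $\Gamma(H_s)\le m$.

Suppose that a plan $F$ with $|F|<k$ crowns $w$. Take the least $s\le k$ such that $F_0=F\cap\Lambda(H_s)$ has fewer than $s$ elements. For each $t<s$, at least $t$ elements of $F_0$ lie in $\Lambda(H_t)$. So we can write $F_0=\{f_1,\dots,f_{s-1}\}$ with $f_t\in\Lambda(H_t)$. For given $s$, there are at most $\prod_{t<s}\Gamma(H_t)$ sets of this form.

Either the event of Lemma~\ref{local} fails for $F_0$ and $R=H_s$, or $w$ survives $H_s$ rounds in the play of $F_0$. For a given $F_0$, this has probability at most $2^{-H_s}+(1-p)^{H_s}\le2(1-p)^{H_s}$. Summing over $s$ and $F_0$ with (\ref{union}), we get
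\[
\Pr(\mu(w)<k)\le4(1-p)^{H_1}\le\varepsilon.
\]

It remains to estimate $k$. Put $\beta=\log(2d)$ and $\rho=1+1/\alpha$. Then $H_{s+1}\le\rho H_s+O(\beta+\log H_s)$. This first gives $H_s\le\beta\,2^{O(s)}$, and hence $H_{s+1}\le\rho H_s+O(\beta+s)$. Dividing by $\rho^{s+1}$ and summing gives $H_s=O(\beta\rho^s)$. So $\log\Gamma(H_s)=O(\beta\rho^s)$, and $k\ge\log_\rho(n/\beta)-O(1)$.\qed
\end{proof}

For every fixed $p$, the leading terms in Theorems~\ref{upper} and~\ref{lower} differ by a constant factor. When $\alpha=1$ they coincide.

\begin{corollary}
For every $\varepsilon>0$ there is a constant $K$ such that, in a reseeded cup on a uniformly random tournament, any given team $w$ of depth $d$ satisfies
\[
\bigl|\mu(w)-\log\log m+\log\log(2d)\bigr|\le K
\]
with probability at least $1-\varepsilon$. For the top seed, this reads $|\mu(1)-\log\log m|\le K$.
\end{corollary}

\subsection{Four Manipulations for Almost Every Team}

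In the uniform case we can find the best constant that works for almost all teams. Two thrown games take $w$ through its first two rounds, and two more, thrown in the first round, take care of all the rest.

\begin{theorem}\label{four}
Fix $0<\delta<\frac12$. In a reseeded cup on a uniformly random tournament, any given team $w$ of depth at least $m^{1/2+\delta}$ has $\mu(w)\le4$ with high probability. Consequently, with high probability, all but $o(m)$ of the teams can each be crowned with at most four thrown games.
\end{theorem}

\begin{proof}
Use the schedule $R_0=2$, $R_1=\lceil(\frac12+\frac\delta4)n\rceil$, $R_2=n$. Then $\sigma=o(1)$,
\[
z_1=m^{1/2+\delta/4+o(1)}\qquad\text{and}\qquad z_2=m^{1/2-\delta/4+o(1)}.
\]
By Lemma~\ref{depth}(b), with high probability no team of depth at most $z_2$ reaches stage 2.

For a round $r$ of stage 1, put $x_r=m^{1/2+\delta/2}2^{-r}\ge m^{\delta/4}/2$. By Lemma~\ref{depth}(b) and Markov's inequality, at most $x_r$ teams of depth at most $z_1$ reach round $r$, except with probability $m^{-\delta/4+o(1)}$. These teams occupy the two ends of the ranking, so they then play games of index at most $x_r$.

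Now apply Lemma~\ref{depth}(c) with $q=2^{-1-\delta/4}$, $z=x_r$ and $R=r$. Since $q^{-r}x_r\le m^{1/2+3\delta/4}<d$, the game of $w$ in round $r$ has index greater than $x_r$, except with probability $O(e^{-\Omega(x_r)})$. Summing over the rounds gives $\theta=o(1)$, and Lemma~\ref{schedule} proves the first claim. The second follows by Markov's inequality, as only $o(m)$ teams have smaller depth.\qed
\end{proof}

\begin{theorem}\label{three}
There are constants $\gamma,\eta>0$ such that, for large $m$, in a reseeded cup on a uniformly random tournament every team $w$ of depth at most $\gamma m$ has $\Pr(\mu(w)\ge4)\ge\eta$. So four cannot be replaced by three in Theorem~\ref{four}.
\end{theorem}

\begin{proof}
We will take $\gamma\le\frac18$. By symmetry, we may assume that $w$ is the favourite of first round game $d$. Let $u$ and $v$ be the first round counts in the gauntlet play of the empty plan, and put $j=u(d-1)+1$. Let $N$ be the set of underdogs of the games $t\ne d$ with $|v(t)-j|\le4$.

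We claim that $\E|N|\le36$. Condition on $V=v(d-1)$, which determines $j$, and take one of the nine permitted values of $v(t)$. The indices $0,\dots,d-1$ split into $V+1$ runs on which $v$ is constant, and the lengths of these runs are exchangeable. So in expectation at most $d/(V+1)$ indices $t<d$ have this value. Since $V$ has distribution $\mathrm{Bin}(d-1,\frac12)$, we have $\E(d/(V+1))\le2$. The number of $t>d$ with this value is dominated by a geometric variable of mean 2. This proves the claim.

Let $U$ be the event that $v(m/2)\ge d+2$ and that $w$ is beaten by its first opponent and by every team of $N$. The first condition holds with high probability. The set $N$ does not depend on the results of $w$, so Jensen's inequality gives
\[
\Pr(U)\ge\E\,2^{-1-|N|}-o(1)\ge2^{-37}-o(1).
\]

Suppose that $U$ holds and that a plan of size at most three crowns $w$. The plan contains the first game of $w$, and its first round counts differ from $u$ and $v$ by at most two. So $w$ is the $j'$th winning favourite for some $j'\le d$ with $|j'-j|\le2$. It next meets the $j'$th winning underdog, which exists and belongs to $N$. Hence the plan also contains the second game of $w$. It contains at most one further game $f$.

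Let $R$ be a large constant, and let $\gamma$ be small enough that $\Gamma(R)\le m$. One of the following must occur.
\begin{enumerate}
\item There is no further game, or $f$ is a game of $w$. Then $w$ beats all but at most one of $o_3(\emptyset),\dots,o_n(\emptyset)$. This has probability $O(n/m)$.
\item The game $f$ does not involve $w$, and $f\in\Lambda(R)$. Then $w$ beats $o_r(\{f\})$ for all $r\ge3$. The probability that such an $f$ exists is at most $4\Gamma(R)/m\le12\gamma R^42^R$.
\item The game $f$ does not involve $w$, and $f\notin\Lambda(R)$. Then either the event of Lemma~\ref{local} fails for gauntlet plays with $F_0=\emptyset$, or $w$ beats $o_3(\emptyset),\dots,o_R(\emptyset)$. This has probability at most $5\cdot2^{-R}$.
\end{enumerate}
Choose $R$ and then $\gamma$ so that these bounds sum to at most $2^{-38}$ for large $m$. The theorem follows with $\eta=2^{-39}$.\qed
\end{proof}

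\section{Small Coalitions}

So far, the teams that throw games have been selected with knowledge of $T$ and $w$. In the model of Russell and Walsh \cite{rw}, a coalition is given and only its members may throw games. By Proposition~\ref{fixed}, a coalition in a fixed cup needs $\Omega(m)$ members to be able to crown a constant fraction of the teams. With reseeding, a logarithmic number is enough, even if the members are named before $T$ is drawn. We concentrate on the $m/2$ winners of the fair first round, since a first round loser can be crowned only if its opponent is a member.

\begin{theorem}\label{coalition}
Fix $p$ and $\delta>0$. There is a coalition $C$ of $(2+o(1))\log(1/p)\log m$ teams, depending only on $m$ and $p$, with the following property in a reseeded cup on a $p$-random tournament. For any given team $w$ of depth at least $m^\delta$, with high probability either $w$ loses its fair first game, or $C$ can crown $w$ by a plan that is found in polynomial time. In particular, with high probability $C$ can crown all but $o(m)$ of the first round winners.

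Conversely, any coalition of $c$ teams chosen independently of $T$ can crown a given team with probability at most $p^{\alpha n-c}$. So $\Omega(\log m)$ members are necessary.
\end{theorem}

\begin{proof}
Let $k=\lceil n\log(1/p)+\log n\rceil$, $g=g(n)$ and $I=\{2g,4g,\dots,2kg\}$. Let $C$ consist of both teams of each first round game in $I$. The coalition can carry out any plan $F\subseteq I$, and all $2^k=m^{O(1)}$ such plans can be tried in polynomial time.

Put $D=(2k+1)g$ and $z=gD=m^{o(1)}$. Let $G_F$ now be the event that every $o_r(F)$ has depth greater than $z$, and let $R=\lfloor\delta n/(2\log(2/p))\rfloor$. Apply Lemma~\ref{depth}(a) and (c) to the first $R$ rounds, and Lemma~\ref{depth}(b) to the later rounds. This gives $\Pr(G_F)=1-o(1)$.

Define $Y$ as in Lemma~\ref{schedule}, with $R_0=1$ and with $\mathcal F$ the family of all subsets of $I$. Then $\E Y=1-o(1)$ and (\ref{second}) holds. The terms with $F=F'$ contribute at most $2^{-k}p^{-n}\le1/n$.

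If $F\ne F'$, Lemma~\ref{two} applies with $h=n$ and $i=\min(F\triangle F')$, both to $(F,F')$ and to $(F',F)$. Call the resulting variables $X$ and $X'$, and let $\chi$ indicate that $o_2(F)=o_2(F')$. On $G_F$, we have $|\mathcal O(F)\cap \mathcal O(F')|\le X+X'+\chi$. For large $n$,
\[
p^{-(X+X'+\chi)}\le\exp(n^{1/5}X)+\exp(n^{1/5}X')-1+\chi/p.
\]
This is clear if $X=X'=0$, and otherwise follows from $X+X'+\chi\le3\max(X,X')$.

To bound the average of $\chi$, fix $T$ and $F$ and choose $F'$ uniformly. The winning sides in the $k$ games of $I$ are then independent fair coins, and all these games have index less than $d$. By Lemma~\ref{pairing}(a) and (B), $w$ meets the team $o_2(F)$ in round 2 under $F'$ with probability $O(k^{-1/2})$.

Altogether, $\E Y^2\le1+3/n+O(k^{-1/2})$, so $Y>0$ with high probability. Then for some $F\subseteq I$, team $w$ beats $o_r(F)$ for all $r\ge2$. If $w$ also wins its first game, $F$ crowns it. The claim about almost all first round winners follows by taking $\delta=\frac12$ and using Markov's inequality.

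For the converse, call a list of the winners of all games a \emph{history}. A coalition can produce a history exactly when every game lost by a non-member agrees with $T$. Its members lose at most $c$ games. So the probability that it can produce a given history is at most $p^{-c}$ times the probability that this history is the fair one. Now sum over the histories that crown $w$, and note that $w$ wins fairly with probability at most $(1-p)^n=p^{\alpha n}$.\qed
\end{proof}

\section{Conclusions and Open Problems}

Reseeding obstructs the known algorithm for manipulating a cup, but on random tournaments it makes manipulation far cheaper. For fixed $p$, the number of thrown games needed for a typical team falls from order $\log m$ to a constant, and the best such constant in the uniform case is four. The size of a coalition that can crown a constant fraction of the teams falls from order $m$ to order $\log m$. In the uniform case we determined the number of thrown games at every rank, up to an error bounded in probability.

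Our results are asymptotic, and the constants in the proofs are too large to say anything about playoffs of realistic size. They also rely on the manipulators knowing the whole tournament. It would be interesting to know how much of the effect remains when a few results are predicted wrongly. Several other questions are open. We have not determined the leading constant for $p<\frac12$, even when the better ranked team always wins with probability exactly $1-p$, and we have not treated $p$ tending to zero. Finally, our bounds hold for each given team. We do not know whether, with high probability, the maximum of $\mu(w)$ over all teams is $(1+o(1))\log\log m$ in the uniform case.

\end{document}
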